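# Optimal Vector Quantization for Parameter Estimation Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor compresses $m$ independent measurements into one of $N$ messages, using a quantizer that cannot depend on the unknown scalar parameter. We study, for large $m$, the smallest worst-case loss $L$ of Fisher information over a compact parameter interval. All quantizers are allowed.

For real-analytic families satisfying moment and identifiability conditions, we determine $L$ up to constant factors when $N$ is at most polynomial in $m$. The scalar law $N^{-2}$ is the first of a sequence of laws $N^{-2/r}$. For location families in this class, we obtain the exact constant strictly between consecutive transition points. The constant for $r=2$ is proportional to Efron's curvature.

At a fixed rate of $R$ nats per measurement, such an analytic family has a loss exponentially small in $m$ if and only if it lies in a finite-dimensional exponential family. For the location or scale of a Student t distribution, $\ln(1/L)\sim\sqrt{2Rm\ln m}$. For the location of a generalized Gaussian distribution whose shape $\beta\ge1$ is not an even integer, $\ln(1/L)\sim(\kappa_\beta R^2m)^{1/3}$, with an explicit $\kappa_\beta$.

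## I. Introduction

The nodes of a sensor network often acquire measurements faster than they can transmit them. A node holding $m$ measurements must then replace them with one of $N$ messages. For estimation, the value of the message is the Fisher information (FI) that it retains.

For $m=1$, high-resolution approximations are given in [1] for uniform quantizers and in [2] for a random parameter. Farias and Brossier [3] obtain the optimal interval density for a deterministic parameter, with a loss of FI proportional to $N^{-2}$. They apply it to generalized Gaussian and Student t distributions, use feedback to set the thresholds, and leave vector quantization as an extension. If feedback reveals the parameter, the vector problem reduces to scalar quantization of the score. Without feedback, one message must serve every parameter value.

High-resolution vector quantization for detection is studied in [4]. The bounds in [5] control the FI of a short message, rather than the small amount missing from a long one. The value of feedback for one-bit measurements is studied in [6]. In [7], about $\frac12\log_2m$ bits are shown to be necessary and sufficient to reconstruct the distribution of a block with vanishing error.

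Real-valued summaries have a longer history. Fisher [8] observed that the maximum likelihood estimate (MLE) loses a bounded amount of FI in smooth families, and that derivatives of the likelihood recover it. Efron [9] expressed this loss as a curvature, which also governs distributed estimation [10]. For Laplacian noise, the loss is of order $\sqrt m$ [11]. To my knowledge, the optimal loss has not been determined as a joint function of $m$ and $N$.

This work determines it in the following cases, where $b=\ln N$ and $m$ is large.

- For smooth families, defined by (A1)–(A3) below, and $N$ at most polynomial in $m$, the loss is of order $m\max_r(\sqrt b/N)^{2/r}m^{-(r-1)/2}$. The maximum runs up to the dimension of the smallest exponential family containing the model (Theorem 1).
- For smooth location families, the constant is exact strictly between consecutive transition points (Theorem 2).
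- For location families with a meromorphic score that has a simple pole and satisfies a moment condition, $\ln(1/L)\sim\sqrt{2b\ln(m^2/b)}$ when $\ln m\ll b\ll m^2$ (Theorem 3).
- For generalized Gaussian location with $\beta\ge1$ not an even integer, the loss decreases only as $b^{1-2\beta}$ when $\ln^2m\le b\le c_0\sqrt m$. Its exact exponent is found for $\sqrt m\ln^{3/2}m\ll b\ll m^2$ (Theorem 4).

The proofs treat the score as a random function to be quantized, as in functional quantization [12]. They also borrow the Taylor coding of analytic functions [13], modulo binning [14], Zador's theory [15] and a maximal-inequality argument from [5].

Finally, we determine how accurate the feedback must be to restore the $N^{-2}$ law in curved smooth location families.

## II. Asymptotic approximation

Let $Y_1,\dots,Y_m$ be independent with density $f(y;x)$, where $x$ belongs to a compact interval $\Theta$ with nonempty interior. We write $p_x$ for the density of the block, and
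$$s(y;x)=\partial_x\ln f(y;x),\qquad S(x)=\sum_{i=1}^m s(Y_i;x),\qquad I_c(x)=\mathbb E_xs^2 .$$

A quantizer $Q$ is any measurable map from the block to $\{1,\dots,N\}$, with $N\ge2$. It may depend on an independent seed known to the receiver. Since FI is additive, this also covers networks whose sensors use different quantizers.

The score of the message is the conditional mean of $S(x)$. As in [2], [3], the FI $I_q$ of the message therefore satisfies
$$mI_c(x)-I_q(x)=\min_{\hat S}\mathbb E_x\big[S(x)-\hat S(x)\big]^2. \tag{1}$$
The *decoder* $\hat S(x)$ may use the message, the seed and $x$. The quantizer may not use $x$. We study
$$L=\inf_Q\ \sup_{x\in\Theta}\,\big[mI_c(x)-I_q(x)\big],$$
and we ask two questions:

i) How does $L$ depend on $m$ and $N$?

ii) Which features of the block should be transmitted?

Throughout, $h=m^{-1/2}$ and $b=\ln N$. The positive constants $c,C$ do not depend on $m,N,x$. In lower bounds, we fix an arbitrary quantizer and let $L$ denote its worst-case loss.

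*Two elementary tools.* For every $n\ge1$, there is an $n$-level scalar quantizer with
$$|z-\hat z|\le 2(1+|z|)^2/n. \tag{2}$$
To construct it, quantize $z/(1+|z|)$ uniformly and represent each cell by the point of its closure nearest to zero. Unless stated otherwise, real numbers are sent with this quantizer.

Next, suppose that a bounded vector statistic $t(Y)$ satisfies
$$|\mathbb E_xt-\mathbb E_{x'}t|\ge|x-x'|. \tag{3}$$
For a location family with positive continuous density, a multiple of the indicator of a half-line works. Let $\hat x$ minimize $|m^{-1}\sum_it(Y_i)-\mathbb E_vt|$ over $v\in\Theta\cap h\mathbb Z$. Hoeffding's inequality gives
$$\mathbb P_x(|\hat x-x|>uh)\le Ce^{-cu^2}. \tag{4}$$

### A. Order of the loss for smooth families

We call the family *smooth* if the following hold on a compact interval $\Theta'$ containing $\Theta$ in its interior.

- **(A1)** The measurements range over a fixed open interval, and $\ln f$ is real-analytic in $(y,x)$.
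- **(A2)** For each $j$, every moment of $\sup_{z\in\Theta'}|\partial_z^js(Y;z)|$ under $\mathbb P_x$ is bounded uniformly in $x$.
- **(A3)** A bounded statistic satisfies (3).

These conditions justify differentiation under expectations and imply $I_c>0$.

The *order* $k\in\{1,2,\dots,\infty\}$ is the dimension, modulo constants, of the span of the functions $s(\cdot\,;x)$. Equivalently, it is the dimension of the smallest exponential family containing the model. Put
$$K=\sqrt{\min(b,m)},\qquad L_r=m\,(K/N)^{2/r}m^{-(r-1)/2}.$$

We will use the centered score
$$\tilde S_v(z)=h\big[S(z)-m\,\mathbb E_vs(Y;z)\big].$$
Its derivatives satisfy
$$\sup_{\Theta'}|\tilde S_v^{(j)}|\le \sup_{\Theta'}|\tilde S_x^{(j)}|+C|v-x|/h. \tag{5}$$
Under $\mathbb P_x$, the first term on the right has uniformly bounded moments of every order. Indeed, the supremum is at most one value plus the integral of the absolute derivative, and Rosenthal's inequality applies to both.

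#### Upper bound

Assume that $k<\infty$, or that $N\le m^A$ for a fixed $A$. Let $n_*=\lceil DK\rceil$, where $D$ is a large constant. If $N<n_*$, then $N$ is bounded and $L\le Cm\le CL_1$. Otherwise, put $n=\lfloor N/n_*\rfloor$.

The sensor first sends the grid index of $\hat x$ modulo $n_*$. The decoder selects the grid point of $\Theta$ nearest to $x$ with that residue. If $b\ge m$, it is always right. Otherwise, by (4), it fails with probability at most $CN^{-4}$.

We clip the final output at $\pm N\sqrt m$. Since $\mathbb E_xS(x)^4\le Cm^2$, clipping and failure together cost at most $Cm/N^2$.

Let $r\le k$ be the largest integer with $h^{-r(r-1)/2}\le n$. It is bounded under our assumption. Set $\Delta=n^{-1/r}h^{(r-1)/2}$. Then $\Delta\le h^{r-1}$, and $\Delta>h^r$ if $r<k$. We claim that
$$\tilde S_{\hat x}(x)=\sum_{j<r}Z_jg_j(x)+e,\qquad |g_j(x)|\le C|x-\hat x|^j,\qquad \|e\|_2\le C\Delta, \tag{6}$$
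where the $Z_j$ are statistics with bounded moments and the functions $g_j$ are determined by $\hat x$.

For $r<k$, this follows from Taylor's formula, (4) and (5). For $r=k$, write $\tilde S_v(x)=\langle\theta(x),T_v\rangle$, where $\theta$ is analytic and $T_v$ lists the values of $\tilde S_v$ at $k$ fixed points. Expand $T_{\hat x}$ in an orthonormal basis $e_0,\dots,e_{k-1}$ with $e_j$ orthogonal to $\theta(\hat x),\dots,\theta^{(j-1)}(\hat x)$. This gives (6) with $e=0$.

The sensor sends $Z_j$ with $\lfloor h^j/\Delta\rfloor\ge1$ levels. The product of these numbers is at most $n$. By (2) and (4), each term of (6) is reconstructed with an error of $L^2$ norm at most $C\Delta$. Hence
$$L\le Cm(\Delta^2+N^{-2})\le C\max_{r\le k}L_r. \tag{7}$$

#### Lower bound

Fix a finite $r\le k$. We prove that $L\ge cL_r$ for all $N$, in three steps.

*Change of measure.* Taylor's formula gives $\mathbb E_x|\ln(p_x/p_{x'})|\le C(1+m|x-x'|^2)$. By Markov's inequality, for every event $\mathcal E$ and every $\delta>0$,
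$$\mathbb P_x(\mathcal E)\le\delta+e^{C_\delta(1+m|x-x'|^2)}\,\mathbb P_{x'}(\mathcal E). \tag{8}$$

*A volume estimate.* The kernel $\partial_ys(y;x)$ has rank $k$. We can thus choose $y_1,\dots,y_r$ such that the analytic functions $\partial_ys(y_i;\cdot)$ are linearly independent. Their Wronskian is nonzero at some interior point $x_0$ of $\Theta$.

For $x$ near $x_0$ and $0<w\le h$, let $u_j(y)$ be the divided difference of $s(y;\cdot)$ at $x,x+w,\dots,x+jw$. Write $u=(u_j)_{j<r}$. The map $(y_i')_{i\le r}\mapsto\sum_iu(y_i')$ is a diffeomorphism near $(y_i)$, uniformly in $x$ and $w$. The law of a sum of $r$ copies of $u(Y)$ therefore dominates a fixed multiple of the uniform law on a cube of fixed size.

Split the block into groups of $r$ measurements and use this mixture representation in each group. With probability $1-o(1)$, at least $cm$ groups draw the uniform component. Thus, apart from a part of mass $o(1)$, the law of $\sum_{i\le m}u(Y_i)$ has density at most $Cm^{-r/2}$.

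The linear map from divided differences to values has determinant of order $w^{r(r-1)/2}$. Hence, for every finite $\mathcal C\subset\mathbb R^r$,
$$\mathbb P_x\Big(\min_{z\in\mathcal C}\max_{j<r}|S(x+jw)-z_j|\le\epsilon\sqrt m\Big)\le C|\mathcal C|\,\epsilon^rw^{-r(r-1)/2}+o(1). \tag{9}$$

*Splitting the messages.* If $L\ge c_1mN^{-1/r}$, we are done, because $K^2\le N$. Assume the opposite, and let $x_l=x_0+lDh$ for $0\le l\le c_2K$. We choose $D$ large, then $c_2$ small, then $c_1$ small.

Under $\mathbb P_{x_l}$, the variance of $S(x_0)$ is at most $Cm$. Its means for consecutive $l$ increase by at least $DI_c(x_0)\sqrt m/2$. There are therefore disjoint intervals $J_l$ such that $J_l$ contains $[S(x_0)-\sqrt m,S(x_0)+\sqrt m]$ with $\mathbb P_{x_l}$-probability at least $0.9$. Moreover, (8) gives
$$\mathbb P_{x_l}\big(|S(x_0)-\hat S(x_0)|>\sqrt m\big)\le0.1+e^{C(1+c_2^2D^2b)}L/m\le0.2 .$$

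For each seed, the sets of messages with $\hat S(x_0)\in J_l$ are disjoint. For some $l$, this set has expected size at most $N/(c_2K)$, although it is used with $\mathbb P_{x_l}$-probability at least $0.7$.

Apply (9) to its decoded values, with $x=x_l$, $w=h$ and $\epsilon=c(K/N)^{1/r}h^{(r-1)/2}$. At some node $x_l+jh$, the error exceeds $\epsilon\sqrt m$ with $\mathbb P_{x_l}$-probability at least $1/(2r)$. By (8), this event has probability at least $c$ under $\mathbb P_{x_l+jh}$. Thus $L\ge cm\epsilon^2\ge cL_r$.

#### Asymptotic expression for the loss

When $N\le m^A$, the terms with $r\ge4A+1$ are at most $CL_1$, so only finitely many lower bounds are needed. When $b=Rm$ and $k=\infty$, we use the lower bound for each fixed $r$. This proves the following.

**Theorem 1.** *For a smooth family of order $k$ and all large $m$,*
$$L\asymp m\max_{1\le r\le k}\left(\frac{\sqrt{\min(\ln N,m)}}{N}\right)^{2/r}m^{-(r-1)/2}. \tag{10}$$
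*If $k<\infty$, this holds for all $N\ge2$. If $k=\infty$, it holds for $2\le N\le m^A$, with constants depending on $A$. In both cases, for $b\sim Rm$ with $R>0$ fixed,*
$$m^{-1}\ln(1/L)\to2R/k,\qquad\text{where }1/\infty=0.$$

This result has three consequences.

- For $r<k$, the law $N^{-2/r}$ gives way to $N^{-2/(r+1)}$ near $N=m^{r(r+1)/4}$. At that point, one more derivative of the score is worth sending.
- A bounded loss requires, and is achieved with, $\frac12\log_2(m\ln m)+O(1)$ bits.
- At a fixed rate, exponential decay characterizes subfamilies of finite-dimensional exponential families. This is a quantized analogue of the Pitman–Koopman–Darmois theorem.

### B. Exact constant for location families

Consider a smooth family $f(y-x)$ and a finite $r\le k$. Assume that
$$\frac b{\ln m}\to\rho,\qquad \frac{r(r-1)}4<\rho<\frac{r(r+1)}4. \tag{11}$$
Let $\Sigma_r$ be the covariance matrix of $(\partial_x^js)_{j<r}$, and put
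$$W^2=8\ln\big(N^{2/r}m^{(r-1)/2}\big),\qquad \alpha=\frac r{r+2}.$$
We rescale the measurements so that $I_c=1$. We use three published results.

- The least mean squared error of an $n$-point quantizer for the uniform law on $[0,1]^r$ is asymptotic to $G_rn^{-2/r}$, where $G_1=1/12$ and $G_2=5/(18\sqrt3)$ [15].
- The central limit theorem for i.i.d. vectors with finite covariance holds in total variation if some convolution power of their law has an absolutely continuous component [16].
- For i.i.d. standardized variables with all moments, the normalized sum exceeds $\sqrt{c\ln m}$ in absolute value with probability $m^{-c/2+o(1)}$ [17].

Let $Z(v)=(\tilde S_v^{(j)}(v))_{j<r}$. Its law under $\mathbb P_v$ does not depend on $v$. By the Wronskian argument above and [16], it converges in total variation to the nondegenerate law $\mathcal N(0,\Sigma_r)$. Define
$$\pi_z(t)=\sum_{j<r}\frac{z_j(ht)^j}{j!},\qquad \|z\|_m^2=\frac1{\sqrt{2\pi}}\int\pi_z(t)^2e^{-t^2/2}dt=|A_mz|^2 .$$
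Orthogonalization by Hermite polynomials gives $|\det A_m|=h^{r(r-1)/2}\prod_{j<r}(j!)^{-1/2}$. The least singular value of $A_m$ is of order $h^{r-1}$.

Fix a small $\xi>0$, and set
$$n=(1-3\xi)\,\xi N/W,\qquad \Delta=(|\det A_m|/n)^{1/r}.$$
By (11), both $h^r/\Delta$ and $\Delta/h^{r-1}$ tend to zero at least as fast as a power of $m$. Also, $\Delta^2=e^{-W^2/8}m^{o(1)}$.

#### Quantization in the norm $\|\cdot\|_m$

Let $H$ be either of the slabs $\{|z_0|\le(1\pm\xi)\xi/2\}$. Let $g$ be the $\mathcal N(0,\Sigma_r)$ density multiplied by $1_H$, and let $D_g=G_r(\int g^\alpha)^{1/\alpha}$. Distances below are measured in $\|\cdot\|_m$. Since this norm varies with $m$, we repeat Zador's argument.

**Lemma 1.** *There are sets $\mathcal C$ of at most $(1+o(1))n$ points with*
$$\mathbb E[1_H(Z)\operatorname{dist}(Z,\mathcal C)^2]\le(D_g+o(1))\Delta^2.$$
*Conversely, uniformly over finite sets $\mathcal C$ and events $\mathcal E$ of probability $1-o(1)$,*
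$$\mathbb E[1_{\mathcal E}1_H(Z)\operatorname{dist}(Z,\mathcal C)^2]\ge\Big[1+\frac2r\Big(1-\frac{|\mathcal C|}n\Big)-o(1)\Big]D_g\Delta^2 .$$

*Proof.* Fix $\delta>0$. A product of the quantizers (2), with $\lfloor c_\delta h^j/\Delta\rfloor$ levels, has at most $\delta n$ points and error at most $C_\delta\Delta(1+|z|)^2$. Add its points to $\mathcal C$. The normalized squared errors are now uniformly integrable. At a cost of $\delta\Delta^2$, we may therefore drop $\mathcal E$, replace $Z$ by its Gaussian limit, and restrict to a large ball.

Tile the space with $\|\cdot\|_m$-cubes of side $M\Delta$. Each has Lebesgue volume $M^r/n$ and Euclidean diameter $o(1)$. Those meeting the boundary of the region under consideration have total volume $o(1)$. On each of the $O(n/M^r)$ cubes inside it, $g$ is asymptotically a constant $g_i$.

If cube $i$ is served by its own $n_i$ points, with $n_i$ large, the least total distortion is asymptotically
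$$G_r\Delta^2\sum_i\frac{g_iM^r}{n}\,M^2n_i^{-2/r}. \tag{12}$$
Taking $n_i$ proportional to $g_i^\alpha$ gives the first assertion.

For the second, we may assume $|\mathcal C|\le Cn$. Give each cube the points of $\mathcal C$ inside it, together with a $\delta\Delta$-net of its boundary. Using only these points increases each distance by at most $\delta\Delta$. The nets add $O_\delta(n/M)$ points and make every $n_i$ large.

By Hölder's inequality, (12) is asymptotically at least $D_g\Delta^2\nu^{-2/r}$, where $\nu=\sum_in_i/n$. Now use $\nu^{-2/r}\ge1+\frac2r(1-\nu)$. In both parts, let $m\to\infty$, then $M\to\infty$, then $\delta\to0$ with the ball growing. ∎

#### Local expansion

Let $\mathcal E_v$ be the event that $\sup_{\Theta'}|\tilde S_v^{(j)}|\le m^\epsilon$ for all $j\le r$, with $\epsilon>0$ small and fixed. If $|v-x|\le3h\ln m$, then (5) shows that $\mathbb P_x(\mathcal E_v^c)$ is smaller than every power of $1/m$.

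On $\mathcal E_v$, Taylor's formula gives, uniformly for $|t|\le3\ln m$,
$$hS(v+th)=Z_0(v)-t+o(1),\qquad \ln\frac{p_{v+th}}{p_v}=tZ_0(v)-\frac{t^2}2+o(1), \tag{13}$$
$$\tilde S_v(v+th)=\pi_{Z(v)}(t)+o(\Delta). \tag{14}$$
Below, $o_\xi(1)$ tends to zero when $m\to\infty$ and then $\xi\to0$.

#### Upper bound

Among the points of $\xi h\mathbb Z$ within $2h\ln m$ of $\hat x$, the sensor chooses $v$ minimizing $|S(v)|$. It sends the index of $v$ modulo $\lceil(1+2\xi)W/\xi\rceil$. It also sends $Z(v)$, quantized as in Lemma 1 with the wider slab. This uses at most $N$ messages.

Suppose that $|\hat x-x|\le h\ln m$, that $|hS(x)|\le(1+\xi)W/2$, and that $\mathcal E_x$ and all the relevant $\mathcal E_v$ hold. By (13), $Z(v)\in H$ and $|v-x|\le((1+\xi)W/2+\xi)h$. The decoder then recovers $v$ and uses (14).

By [17], these conditions fail with probability at most $\Delta^2m^{-c}$. Clip the output at $\pm\sqrt m\ln m$. Hölder's inequality shows that failure costs $o(m\Delta^2)$.

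For the remaining loss, change the measure from $\mathbb P_x$ to $\mathbb P_v$ by (13), and sum over $v$. Up to $o(\Delta^2)$ and a factor $1+o(1)$, the loss divided by $m$ is at most
$$\mathbb E\Big[1_H(Z)\sum_{t\in x/h+\xi\mathbb Z}e^{\xi|t|-t^2/2}\,\pi_{Z-\hat Z}(t)^2\Big].$$
The Riemann sums converge uniformly on the unit sphere of polynomials of degree less than $r$. Hence
$$L/m\le(1+o_\xi(1))\frac{\sqrt{2\pi}}{\xi}D_g\Delta^2. \tag{15}$$

#### Lower bound

We may assume $L\le Cm\Delta^2$. Consider the points $v\in\xi h\mathbb Z$ in an interval of length $(1-\xi)Wh$ at the center of $\Theta$. Their number is $V\sim(1-\xi)W/\xi$. With the narrower slab, let $H_v=\mathcal E_v\cap\{Z(v)\in H\}$.

Take $v\ne v'$ and let $x$ be their midpoint. By (13), the values of $hS(x)$ on $H_v$ and on $H_{v'}$ are separated by at least $\xi^2/2$. These events are thus disjoint. Moreover, for each message $q$, the normalized error is at least $\xi^2/4$ throughout one of them.

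Let $w_{q,v}=\mathbb P_v(H_v,Q=q)$, computed for a given seed. The likelihood ratio in (13) gives, on average over the seed,
$$\sum_q\min(w_{q,v},w_{q,v'})\le C_\xi\frac Lm\,e^{(1-\xi)^2W^2/8+O(W)}\le m^{-c}.$$

Assign each message to a point $v$ maximizing $w_{q,v}$, and let $n_v$ count the messages assigned to $v$. There are only $O(\ln m)$ pairs of points. So, outside a set of seeds of probability $o(1)$, the part of each $H_v$ that uses messages assigned elsewhere has $\mathbb P_v$-probability $o(1)$, uniformly in $v$.

Put $T=\xi^{-1/2}$ and integrate (1) over the interval enlarged by $Th$ on each side. Its length is at most $Wh$, so
$$\frac{WL}m\ge(1-o_\xi(1))\sum_v\mathbb E_v\Big[1_{H_v}\int_{-T}^Th^2(S-\hat S)^2(v+th)\,e^{-t^2/2}dt\Big].$$
Subtract the deterministic centering from each decoded function, and project it on the polynomials of degree less than $r$ in this weighted norm. By (14) and Lemma 1, the term indexed by $v$ is at least
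$$(1-o_\xi(1))\sqrt{2\pi}\,\Big[1+\frac2r\Big(1-\frac{n_v}n\Big)-o(1)\Big]D_g\Delta^2$$
for each retained seed. Since $\sum_vn_v\le N=(1+O(\xi))Vn$, summation gives the reverse of (15).

#### Asymptotic expression for the loss

As $\xi\to0$, a Gaussian integration gives
$$\frac{\sqrt{2\pi}}\xi D_g\sim G_r\,\xi^{2/r}(2\pi)^{(r-1)/r}\alpha^{-(r-1)/(2\alpha)}(\det\Sigma_r)^{1/r}.$$
Substituting $\Delta$ and undoing the rescaling proves the following.

**Theorem 2.** *For a smooth location family of order $k\ge r$, under (11),*
$$\frac{L}{mI_c}\sim G_r\,(2\pi)^{\frac{r-1}r}\Big(\frac{r+2}r\Big)^{\frac{(r-1)(r+2)}{2r}}\left[\frac{\det\Sigma_r}{I_c^{r(r+1)/2}\prod_{j<r}j!}\right]^{1/r}\Big(\frac WN\Big)^{2/r}m^{-\frac{r-1}2}. \tag{16}$$

Efron's curvature is $\gamma=(\det\Sigma_2/I_c^3)^{1/2}$. For $k\ge2$ and $1/2<\rho<3/2$, expression (16) becomes
$$L\sim\frac{20\sqrt\pi}{9\sqrt3}\,\gamma I_c\,\frac{\sqrt{m\ln(N\sqrt m)}}{N}.$$
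In this range, an additional bit divides the loss by two rather than by four.

### C. Scores with a pole

At larger rates, the number of useful derivatives is unbounded. Consider a location family with positive density and $0$ in the interior of $\Theta$. Put $\varphi=-f'/f$, so that $S(x)=\sum_i\varphi(Y_i-x)$. We assume the following.

- **(P)** The function $\varphi$ extends meromorphically to $\mathbb C$, with no real pole and at least one simple pole. For some $d_0>0$, every moment of $M(Y)=\sup_{\operatorname{dist}(z,\Theta)\le d_0}|\varphi(Y-z)|$, with $z$ complex, is bounded under $\mathbb P_x$ uniformly on $\Theta$.

Let $\ln m\ll b\ll m^2$, $\Lambda=\ln(m^2/b)$ and $r_*=\sqrt{8b/\Lambda}$. For $r\asymp r_*$,
$$1\ll r\ll m,\qquad \ln(m/r)\sim\Lambda/2,\qquad r+\ln m=o(\sqrt{b\Lambda}). \tag{17}$$

#### Upper bound

Take $r=\lfloor(1-\xi)r_*\rfloor$. By (4), there is $\eta=C\sqrt{r/m}$ such that $\|(|x-\hat x|/d_0)^j\|_4\le\eta^j$ for all $j\le r$. By Cauchy's estimates, $d_0^j|S^{(j)}|/(m\,j!)\le m^{-1}\sum_iM(Y_i)$ on $\Theta$.

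The sensor sends $\hat x$. For each $j<r$, it also sends $d_0^jS^{(j)}(\hat x)/(m\,j!)$ with $\lceil\eta^{j-r}\rceil$ levels. The cost in nats is
$$\tfrac12r(r+1)\ln(1/\eta)+O(r+\ln m)\sim(1-\xi)^2b.$$
By (2) and the Lagrange remainder, the decoded Taylor polynomial has an error of $L^2$ norm at most $Cm(r+1)\eta^r$. Thus
$$\ln(1/L)\ge(1-\xi-o(1))\sqrt{2b\Lambda}. \tag{18}$$

#### Lower bound

We need a version of (9) with explicit dependence on $r$. Take $r=\lfloor r_*\rfloor$, $w=\sqrt{r/m}$ and $x_j=jw/r$ for $j<r$. Let $\psi_j(y)$ be the divided difference of $x\mapsto\varphi'(y-x)$ at $x_0,\dots,x_j$.

**Lemma 2.** *There are constants $d,C$ and an integer $C_0$ with the following property. If $n=C_0r$ points $y_i\in[-d,d]$ are separated by at least $d/(2n)$, then*
$$\max_i\Big|\sum_{j<r}a_j\psi_j(y_i)\Big|\ge e^{-Cr}\max_j|a_j|\qquad\text{for all }a\in\mathbb R^r.$$

*Proof.* Let $\Phi=\sum_ja_j\psi_j$, with $\max_j|a_j|=1$. Take a small circle $\Gamma$ around a simple pole $z_0$ with residue $\lambda$. Choose a bounded connected open set $\Omega$ that contains $\Gamma$ and a disc $\{|z|\le10d\}$, and whose closure avoids the poles. For large $m$, Cauchy's estimates bound $\Phi$, $\psi_j$ and $\psi_j'$ by $e^{Cr}$ on $\Omega$.

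For a polynomial $q$ and small $x$,
$$\frac1{2\pi i}\oint_\Gamma\varphi'(z-x)\,q(z-z_0)\,dz=-\lambda q'(x). \tag{19}$$
Choose $q(0)=0$ and $q'(x)=\prod_{l<j}(x-x_l)$. The divided difference of $q'$ at $x_0,\dots,x_i$ equals one if $i=j$, and zero otherwise. Integrating $\Phi$ against $q(z-z_0)$ therefore extracts $-\lambda a_j$, which shows that $\max_\Gamma|\Phi|\ge e^{-Cr}$.

The three-circle theorem, applied along a fixed chain of discs, gives $\theta\in(0,1)$ with
$$\max_\Gamma|\Phi|\le\Big(\max_{|z|\le d}|\Phi|\Big)^\theta\Big(\sup_\Omega|\Phi|\Big)^{1-\theta}.$$
Hence $\max_{|z|\le d}|\Phi|\ge e^{-C_1r}$.

Interpolate $\Phi$ at the points $y_i$. By Hermite's formula, the error on $|z|\le d$ is at most $e^{Cr}(2/9)^n$. This is below $\frac12e^{-C_1r}$ when $C_0$ is large. With the points ordered, the $i$th Lagrange polynomial is bounded on that disc by
$$\frac{(4n)^{n-1}}{(i-1)!\,(n-i)!}\le e^{Cn}.$$
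The result follows. ∎

We now work under $\mathbb P_0$. Divide $[-d,d]$ into $4n$ equal intervals. Since $n\ll m$, at least half of them contain a measurement, with probability $1-o(1)$. Taking every other occupied interval gives $n$ measurements to which Lemma 2 applies.

Among the corresponding rows $(\psi_j(Y_i))_j$, choose $r$ with the largest absolute determinant. By Cramer's rule, every other row is a combination of these with coefficients bounded by one. The chosen matrix thus has least singular value at least $e^{-Cr}$.

Let $\mathcal E$ be the event that such a set of $r$ measurements exists and that $p_{x_j}/p_0\ge e^{-Cr}$ for all $j$. Taylor's formula for the log-likelihood shows that $\mathbb P_0(\mathcal E)\ge3/4$ when $C$ is large.

Let $T$ be the vector of divided differences of $S$. Fix a set of $r$ measurements and condition on the others. The Jacobian matrix of $T$ has entries $\psi_j(y_i)$ and Lipschitz constant at most $e^{Cr}$.

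Cover $[-d,d]^r$ by $e^{O(r^2)}$ cubes of side $e^{-C'r}$, with $C'$ large. Suppose that a cube contains a point where the least singular value is at least $e^{-Cr}$. Then $T$ is injective on that cube, and its absolute Jacobian determinant is at least $e^{-O(r^2)}$. Summing over cubes and sets of measurements gives, for every Borel set $B$,
$$\mathbb P_0(\mathcal E,\ T\in B)\le m^re^{Cr^2}\operatorname{vol}(B).$$

The map from $T$ to $(S(x_j))_j$ has determinant $\prod_{i<j}(x_j-x_i)\ge w^{r(r-1)/2}e^{-r^2}$. Therefore
$$\mathbb P_0\Big(\mathcal E,\ \max_j|S(x_j)-\hat S(x_j)|\le\epsilon\Big)\le Nm^re^{Cr^2}\epsilon^rw^{-r(r-1)/2}.$$
Choose $\epsilon$ to make the right side equal to $1/4$. Changing the measure on $\mathcal E$ gives $1/2\le re^{Cr}L/\epsilon^2$, so
$$\ln(1/L)\le\frac{2b}r+\frac r2\ln\frac mr+O(r+\ln m).$$
Together with (17) and (18), this proves the following.

**Theorem 3.** *For a location family satisfying (P), if $\ln m\ll b\ll m^2$, then*
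$$\ln(1/L)\sim\sqrt{2b\ln(m^2/b)}. \tag{20}$$

The right side depends neither on the density nor on $\Theta$.

## III. Application of the results

We now treat the two families considered in [3].

### A. Location parameter estimation

#### Generalized Gaussian distributions

With unit scale and $\beta\ge1$,
$$f(y)=\frac{\beta e^{-|y|^\beta}}{2\Gamma(1/\beta)},\qquad \varphi(y)=\beta\operatorname{sign}(y)|y|^{\beta-1},\qquad I_c=\frac{\beta^2\,\Gamma(2-1/\beta)}{\Gamma(1/\beta)}.$$
If $\beta$ is an even integer, the family is smooth of order $\beta-1$, and Theorems 1 and 2 apply. From now on, $\beta$ is not an even integer. The score then has a singularity at every measurement.

Fix an integer $p>\beta+1$. Consider a combination $u(y)=\sum_lc_l\varphi(y-t_l)$ with a bounded number of bounded coefficients and shifts, such that $\sum_lc_lt_l^j=0$ for $j<p$. Taylor's formula gives
$$|u(y)|\le C(1+|y|)^{\beta-1-p},\qquad \int u=0. \tag{21}$$
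The integral vanishes because the same combination of the primitive $|y|^\beta$ tends to zero at $\pm\infty$.

#### Moderate rates

Let $\ln^2m\le b\le c_0\sqrt m$, with $c_0$ small.

*Upper bound.* Put $\eta_l=2^{-l}h$ and $\sigma_l^2=m\eta_l^{2\beta-1}$. Let $\Pi_l$ denote polynomial interpolation at $p$ equally spaced interior nodes on each interval of the grid $\eta_l\mathbb Z$.

Each summand of $S(z)-\Pi_lS(z)$ has the form $\eta_l^{\beta-1}u((Y_i-z)/\eta_l)$, with $u$ as in (21). Since $f$ is Lipschitz, the mean of the sum is $O(m\eta_l^{\beta+1})=O(\sigma_l)$. For $m\eta_l\ge1$, Rosenthal's inequality then gives
$$\|S(z)-\Pi_lS(z)\|_8\le C\sigma_l. \tag{22}$$

Choose $l_*$ such that $2^{l_*}$ is within a factor of two of a small constant times $b$. The sensor sends $\hat x$. It then considers each level-zero interval at offset $i$ from the one containing $\hat x$, for $|i|\le D\sqrt{\ln m}$. With $l_i=(l_*-|i|)_+$, it sends:

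- the level-zero nodal values of $S/m$, each with $\lceil m^{\beta+1}\rceil$ levels;
- for $l<l_i$, the values of $(S-\Pi_lS)/\sigma_l$ at the nodes of level $l+1$, each with $\lceil2^{\beta(l_i-l)}\rceil$ levels.

The total cost is $O(2^{l_*}+\ln^{3/2}m)\le b$. Before quantization, these values determine $\Pi_{l_i}S$ on the interval.

For fixed $x$ and $i$, (2) and (22) bound the $L^4$ norm of the decoding error by $C\sigma_{l_i}\le C2^{\beta|i|}\sigma_{l_*}$. The interval containing $x$ has offset $i$ with probability at most $Ce^{-ci^2}$. Outside the transmitted range the decoder returns zero, which has negligible cost for $D$ large. The Cauchy–Schwarz inequality and summation over $i$ give
$$L\le C\sigma_{l_*}^2\le Cm^{3/2-\beta}b^{1-2\beta}.$$

*Lower bound.* Let $n=\lceil Db\rceil$ and $\eta=h/n$. We choose $D$ large and then $c_0$ small, so that $m\eta\ge1$. Take $u(y)=\sum_l(-1)^l\binom pl\varphi(y-l)$. It is nonzero, because its singularities cannot cancel.

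For $1\le j\le n$, let $T_j$ be $\sum_iu(Y_i/\eta-j)$, centered under $\mathbb P_0$. Up to centering, it is $\eta^{1-\beta}$ times a finite difference of $S$ at points of size $O(h)$. Define $\hat T_j$ in the same way from $\hat S$.

The variance of $T_j$ is of order $m\eta$, and its fourth moment is $O((m\eta)^2)$. Hence $\mathbb E_0|T_j|\ge c\sqrt{m\eta}$.

For any signs $\epsilon_j$, the function $\sum_j\epsilon_ju(y/\eta-j)$ is bounded by $C$ and has second moment at most $Cn\eta$. Given the seed, the signs of the $\hat T_j$ form one of at most $N$ patterns. Bernstein's inequality and a union bound give
$$\mathbb E_0\sum_j\operatorname{sign}(\hat T_j)\,T_j\le C\big(\sqrt{mn\eta b}+b\big)\le CD^{-1/2}n\sqrt{m\eta}.$$
Since $2|T_j-\hat T_j|\ge|T_j|-\operatorname{sign}(\hat T_j)T_j$, some $j$ satisfies $\mathbb E_0|T_j-\hat T_j|\ge c\sqrt{m\eta}$.

Finally, $\mathbb E_x(p_0/p_x)^2=(1+O(x^2))^m\le C$ for $x=O(h)$. Thus $\mathbb E_0|S(x)-\hat S(x)|\le C\sqrt L$ at these points, and
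$$L\ge cm\eta^{2\beta-1}\ge cm^{3/2-\beta}b^{1-2\beta}.$$

#### High rates

Put $a=\min(2,2\beta-1)$. For $\ln m\ll E\ll m$, define
$$w=\sqrt{\frac{2E}{mI_c}},\qquad b(E)=\frac{4f(0)}{3a}\,mwE. \tag{23}$$
We show that $b(E)$ nats are asymptotically necessary and sufficient for a loss $e^{-E}$. Note that $w\to0$ and $mw\gg E$.

*Upper bound.* As $t\to0$, we have $\mathbb E_0\varphi(Y-t)=-I_ct+o(t)$. Hence $\ln\mathbb E_0e^{t\varphi(Y-t)}=-I_ct^2/2+o(t^2)$. The log-likelihood is concave, so Chernoff's inequality gives, for an MLE $\tilde x$ and fixed $u\ge0$,
$$\mathbb P_x(|\tilde x-x|\ge uw)\le e^{-Eu^2+o(E)}. \tag{24}$$
The same bound holds conditionally on $Y_1=y$, uniformly for $|y-x|\le1$, because this measurement adds a bounded term to the score.

Fix a large integer $J$ and divide the line into intervals of length $\ell=w/J$. The sensor identifies the interval containing the projection of $\tilde x$ on $\Theta$, using $O(\ln m)$ nats. We index intervals by their offset $i$ from this one. The message has two more parts.

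- For $|i|\le J+1$, it lists the measurements in interval $i$ to accuracy $\delta_i=\exp[-E(1-i^2/J^2)_+/a]$. Each list has $\lceil(1+1/J)f(0)m\ell\rceil$ slots. A Riemann sum shows that the total cost is $(1+O(1/J)+o(1))b(E)$.
- For $|i|\le J$, it describes the contribution to $S/m$ of the measurements outside intervals $i-1,i,i+1$. This function is analytic in the disc of radius $\ell$ about the center of interval $i$, and its supremum there has bounded moments. After scaling the disc to unit radius, the sensor sends $\lceil2E\rceil$ Taylor coefficients with $\lceil e^E\rceil$ levels each. The total cost is $O(JE^2)=o(b(E))$. The resulting error in $S$ on interval $i$ has $L^2$ norm $O(me^{-E})$.

A list overflows with probability at most $m^Ce^{-cm\ell}\le e^{-E}$. In that case a special message is sent, and the decoder returns zero. It also returns zero if the offset of $x$ exceeds $J$ in absolute value. By (24) and Hölder's inequality, these events cost at most $e^{-E+o(E)}$.

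Otherwise, the decoder adds the Taylor polynomial to the contributions of the rounded measurements in the three nearby intervals. Let $\omega_\delta(y)=\sup_{|t|\le\delta}|\varphi(y+t)-\varphi(y)|$. Splitting the integral at $|y|=2\delta$ gives
$$\int_{-1}^1\omega_\delta(y)^2dy\le C\delta^a\ln(e/\delta).$$
The squared sum of the rounding errors is at most $m$ times the sum of their squares. By the conditional form of (24), offset $i$ thus contributes at most
$$\exp\Big[-E\frac{(|i|-1)_+^2}{J^2}-E\Big(1-\frac{(|i|+1)^2}{J^2}\Big)+o(E)\Big]\le e^{-E(1-4/J)+o(E)}.$$
Letting $J\to\infty$ proves sufficiency.

*Lower bound.* We first measure the effect of moving one singularity. Fix a small $\xi>0$, and now let $p=\lceil\beta+2/\xi\rceil$. Let $\Psi(t)$ be the squared distance in $L^2[-1,1]$ from $\varphi-\varphi(\cdot-t)$ to the polynomials of degree less than $p$. We claim that
$$\Psi(t)\ge c\min(|t|,1)^a. \tag{25}$$

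The function $\Psi$ is continuous. It is positive for $t\ne0$, since the singularity at zero remains. It has a positive limit at $\pm\infty$, since the $p$th derivative of $\varphi(\cdot-t)$ tends to zero on $[-1,1]$.

For small $t$, restriction to $[-|t|,|t|]$ and scaling give $\Psi(t)\ge c|t|^{2\beta-1}$. Also, since $\varphi$ is not a polynomial, there is $\chi\in C_c^\infty(-1,1)$ with $\int\varphi\chi^{(p+1)}\ne0$. Testing against $\chi^{(p)}$ gives $\Psi(t)\ge ct^2$. This proves (25).

Suppose now that $L\le e^{-E}$, and put $q(x)=1-x^2/w^2$. Under $\mathbb P_0$, the variable $E^{-1}\ln(p_{uw}/p_0)$ has mean $-u^2+o(1)$ and variance $O(1/E)$. By concavity, it converges to $-u^2$ in probability, uniformly for $|u|\le1$.

Call a block *good* if it has the following three properties:

- its decoding error satisfies $\int_{-w}^w(S-\hat S)^2e^{Eq(x)}dx\le e^{\xi E/2}$;
- its measurements are separated by at least $m^{-3}$;
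- the set $\mathcal I=\{i:q(Y_i)\ge3\beta\xi\}$ satisfies $|\mathcal I|\le Cmw$ and
$$\sum_{i\in\mathcal I}\big(q(Y_i)-2\beta\xi\big)\ge\big(\tfrac43-C\xi\big)f(0)\,mw.$$

These hold with $\mathbb P_0$-probability $1-o(1)$. The first follows from a change of measure and Markov's inequality, the second from a union bound, and the third from Chebyshev's inequality. Fix a seed for which good blocks have probability at least $1/2$.

Take two good blocks $y,y'$ with the same message, and an index $i\in\mathcal I(y)$. Let $d$ be the distance from $y_i$ to the nearest measurement of $y'$. Put $\eta=e^{-\xi E}$.

Apart from these two measurements, all singularities of the two scores are at distance at least $m^{-3}/2$ from $y_i$. On $[y_i-\eta,y_i+\eta]$, their total contribution is therefore within $m^C\eta^p\le e^{-E}$ of a polynomial of degree less than $p$. Both scores are close to the same decoded function, so (25) and scaling give
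$$c\,\eta^{2\beta-1}\min(d/\eta,1)^a\le e^{-Eq(y_i)+\xi E/2+o(E)}.$$
It follows that $d\le d_i$, where $d_i=\exp[-E(q(y_i)-2\beta\xi)/a]$.

The intervals $[y_i-d_i,y_i+d_i]$, $i\in\mathcal I(y)$, are disjoint. Every good block with this message has a measurement in each of them. Such blocks therefore have total probability at most
$$\prod_{i\in\mathcal I(y)}2mf(0)d_i\le e^{-(1-C\xi-o(1))b(E)}.$$
There are $e^b$ messages, so $b\ge(1-C\xi-o(1))b(E)$. Letting $\xi\to0$ and inverting (23) completes the proof of the following.

**Theorem 4.** *Consider generalized Gaussian location with $\beta\ge1$ not an even integer. There is $c_0>0$ such that, for large $m$,*
$$L\asymp m^{3/2-\beta}\,b^{1-2\beta}\qquad\text{if }\ \ln^2m\le b\le c_0\sqrt m. \tag{26}$$
*If $\sqrt m\,\ln^{3/2}m\ll b\ll m^2$, then*
$$\ln\frac1L\sim\Big(\frac{\kappa_\beta b^2}m\Big)^{1/3},\qquad \kappa_\beta=\frac98\min(2,2\beta-1)^2\,\Gamma\Big(\frac1\beta\Big)\Gamma\Big(2-\frac1\beta\Big). \tag{27}$$

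*Remarks.*

i) For $1\le\beta<3/2$, a bounded loss requires of the order of $m^{(3-2\beta)/(4\beta-2)}$ bits. Smooth families need only $O(\ln m)$.

ii) For Laplacian noise, one bit preserves all the FI of one measurement when the threshold equals the parameter [3]. For a block without feedback, (26) gives $L\asymp\sqrt m/b$. In that range, the loss decreases only in inverse proportion to the message length.

#### Student t distributions

With $\nu>0$ degrees of freedom, $\varphi(y)=(\nu+1)y/(\nu+y^2)$. This function is bounded in a strip around the real axis and has simple poles at $\pm i\sqrt\nu$. The family is smooth and satisfies (P). By (19), small distinct translates of $\varphi'$ are linearly independent, so $k=\infty$. Theorems 1–3 all apply, in particular to the Cauchy distribution.

### B. Scale parameter estimation

Let the location be zero and $\Theta\subset(0,\infty)$. The signs of the measurements are independent of their magnitudes and carry no information, so they can be included in the seed.

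*Generalized Gaussian distributions.* For every $\beta>0$, the magnitudes form a smooth family of order one, with sufficient statistic $\sum_i|Y_i|^\beta$. Theorem 1 gives $L\asymp m\min(\ln N,m)/N^2$.

*Student t distributions.* The variables $\ln|Y_i|$ form a location family with
$$\varphi(y)=-1+\frac{(\nu+1)e^{2y}}{\nu+e^{2y}}.$$
It is smooth and satisfies (P). Returning from the logarithm of the scale to the scale changes the loss by a bounded factor. Thus (10) and (20) hold, with $k=\infty$.

Table I collects the results at a fixed rate.

| Distribution | Location | Scale |
|---|---|---|
| Generalized Gaussian, $\beta$ an even integer | $2Rm/(\beta-1)$ | $2Rm$ |
| Generalized Gaussian, other $\beta\ge1$ | $(\kappa_\beta R^2m)^{1/3}$ | $2Rm$ |
| Student t | $\sqrt{2Rm\ln m}$ | $\sqrt{2Rm\ln m}$ |

*Table I. Asymptotic value of $\ln(1/L)$ at $R$ nats per measurement, without feedback.*

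## IV. The adaptive approach

Suppose that feedback confines the parameter to $[v-w,v+w]\subset\Theta$, with $0<w\le m^{-1/2}$. Let $L_w$ be the optimal worst-case loss on this interval. Consider a smooth location family with $k\ge2$.

The sensor can send $\tilde S_v(v)$ with $N$ levels, and the decoder can use it in place of $\tilde S_v(x)$. By (2) and (5), the loss is at most $Cm(N^{-2}+w^2)$.

Conversely, translation invariance makes (9) valid at $v$. Applying it with $r=1$ and $r=2$, followed by (8), gives the left side of
$$c\,m\Big(\frac1{N^2}+\frac wN\Big)\le L_w\le C\,m\Big(\frac1{N^2}+w^2\Big) \tag{28}$$
for large $m$. In this setting, $L_w=O(m/N^2)$ if and only if $w=O(1/N)$. To keep the scalar law, the feedback must gain one bit of accuracy for each bit added to the message.

## V. Conclusions

Without feedback, a quantizer must describe the score as a function of the parameter, and the regularity of that function determines the loss. For smooth families and polynomially many messages, it is order-optimal to send a wrapped location estimate and successive derivatives of the score. For scores satisfying (P), a growing number of derivatives attains a universal exponent. For the non-smooth generalized Gaussian location families, at high rates, almost all the bits go to the measurements near the MLE.

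Several questions remain open. The constant in Theorem 2 is not determined at the transition points, and it involves Zador's constant $G_r$, which is explicit here only for $r\le2$. Theorems 3 and 4 do not cover $b$ of order $m^2$ or larger, and Theorem 4 leaves a gap near $b=\sqrt m$. Vector parameters and dependent measurements are also not treated.
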